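# Correlating Asynchronous Data Streams In Optimal Space

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Monitoring systems receive measurements that arrive late, out of order, and subject to correction. Guha, Gunopulos and Koudas proposed tracking the leading eigenvectors of $m$ such streams with a random projection.

In this paper we determine how large a summary for this task must be. If the principal direction carries at least a $1/r$ fraction of the energy, capturing its variance within a factor $1-\epsilon$ takes $\Theta(mr/\epsilon+r^2/\epsilon^2)$ linear measurements. Under a relative eigenvalue gap $\gamma$, squared angular error $\eta$ takes $\Theta(mr/\eta+r^2/(\gamma^2\eta))$. Up to polylogarithmic factors, these are also the optimal numbers of bits for arbitrary one-pass algorithms. With no assumption on the data, finding $k$ directions whose residual is within $1+\epsilon$ of the best takes
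$$\Theta\Big(\frac{mk}{\epsilon}+\frac{k^2}{\epsilon^2}\log\min\Big\{\frac mk,\frac1\epsilon\Big\}\Big)$$
linear measurements. This settles the additive $\mathrm{poly}(k/\epsilon)$ term in the sketch of Boutsidis, Woodruff and Zhong.

**Keywords:** Singular Value Decomposition, Data Streams, Linear Sketches, Lower Bounds

## 1. INTRODUCTION

Routers and sensors seldom report in lockstep. A reading may be delayed, or amended long after it was taken. An operator who wants to know which sources move together must therefore work from a small summary that accepts changes to any past observation. The linear correlations of interest are described by the leading left singular vectors of the data matrix.

Guha, Gunopulos and Koudas [10] approached this problem by projecting the streams at random and computing the SVD of the result. Later sketches are smaller, but the optimal size was known only when the number of streams dominates all other parameters.

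We give matching upper and lower bounds for three tasks: capturing the variance of the leading eigenvectors, finding their directions under a gap (Theorems 1 and 3), and finding a near-best $k$-dimensional subspace (Theorems 2 and 4). Our algorithms store only enough to reconstruct a very noisy copy of a projection of the data. The singular vectors of that copy are inaccurate, but their errors lie in directions that the data nearly annihilate.

## 2. BACKGROUND AND DEFINITIONS

### 2.1 Data Stream Models

The $m$ streams are the rows of $A\in\mathbb R^{m\times n}$. A tuple $(i,t,\Delta)$ adds $\Delta$ to $A[i][t]$. The streams are *synchronous* if tuples arrive in order of $t$, and *asynchronous* (the turnstile model) if the order is arbitrary. Items do not expire.

A *linear sketch of size $N$* maintains $\langle\Phi_1,A\rangle,\dots,\langle\Phi_N,A\rangle$ for random matrices $\Phi_a$ chosen independently of $A$. It computes its answer from these numbers and its random choices. Every algorithm must succeed with probability $0.9$ on each admissible input. Section 3.1 accounts for precision and random bits.

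### 2.2 Correlations and SVD

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A$. As in [10], the *eigenvectors* of $A$ are its left singular vectors. Put $\mathrm{tail}_k(A)=\sum_{i>k}\sigma_i^2$.

**DEFINITION 1.** *An index $i\le r$ is $r$-heavy if $\sigma_i>0$ and $\sigma_i^2\ge \mathrm{tail}_r(A)/r$.*

In particular, $i$ is $r$-heavy whenever $\sigma_i^2\ge\|A\|_F^2/r>0$.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letters $C,c$ denote positive absolute constants that may change between occurrences. For positive semidefinite matrices, $\tilde\Sigma\approx_\epsilon\Sigma$ means
$$-\epsilon(\Sigma+I)\preceq\tilde\Sigma-\Sigma\preceq\epsilon(\Sigma+I).$$
This implies $\lambda_i(\tilde\Sigma)+1=(1\pm\epsilon)(\lambda_i(\Sigma)+1)$ for every $i$.

### 2.3 Low Rank Approximations

Lemma 2 of [10] asserts that $O(\epsilon^{-2}\log n)$ random combinations of the columns yield a unit vector $u$ with $|u^TA|\ge\sigma_1/(1+\epsilon)$. Their Lemma 3 deduces a small angular error under a gap. These statements need an extra hypothesis. For $A=\mathrm{diag}(2,1,\dots,1)$, every unit vector in the span of $s$ such combinations typically has $|u^TA|^2=1+O(s/m)$.

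If $\|A\|_F^2\le r\sigma_1^2$, then $s=O(r/\epsilon^2)$ suffices, by Cohen, Nelson and Woodruff [7]. The size is then $O(mr/\epsilon^2)$. The same sketch finds a $(1+\epsilon)$-approximate $k$-dimensional subspace with size $O(mk/\epsilon^2)$ [6].

The closest work is by Boutsidis, Woodruff and Zhong [3], building on [5]. They solve the subspace problem in $O(mk/\epsilon)+\mathrm{poly}(k/\epsilon)$ words. The first term is necessary for large $m$ [17]. The second pays for $\epsilon$-accurate embeddings of $k/\epsilon$-dimensional subspaces on both sides, which is about $k^2/\epsilon^6$ numbers. Taking $k=1$ and rescaling the accuracy gives bounds for the two eigenvector problems.

| Task | From [6, 7] | From [3] | This paper (tight) |
|---|---|---|---|
| Variance | $mr/\epsilon^2$ | $mr/\epsilon+\mathrm{poly}(r/\epsilon)$ | $mr/\epsilon+r^2/\epsilon^2$ |
| Angle | $mr/(\gamma^2\eta)$ | $mr/(\gamma\eta)+\mathrm{poly}(r/(\gamma\eta))$ | $mr/\eta+r^2/(\gamma^2\eta)$ |
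| Subspace | $mk/\epsilon^2$ | $mk/\epsilon+\mathrm{poly}(k/\epsilon)$ | $mk/\epsilon+k^2\epsilon^{-2}\log\min\{m/k,1/\epsilon\}$ |

For the related problem of estimating $\sigma_1$, Li and Woodruff [12] prove an $\Omega(m^2/\epsilon^2)$ bound on linear sketches. Synchronous streams are easier. Frequent Directions [9] needs only $O(mk/\epsilon)$ numbers, and Price and Xun [14] use nearly linear space when $\sigma_1/\sigma_2$ is polylogarithmically large. Neither method handles asynchronous tuples.

### 2.4 Standard Tools

Below, $G$ has independent $N(0,1)$ entries and $q$ columns, and $M$ is fixed.

- **(F1)** $\mathbb E\|MG\|\le C(\|M\|_F+\sqrt q\|M\|)$. This is Chevet's inequality [16].
- **(F2)** For square $M$, $\mathbb E\|G^TMG-(\mathrm{tr}M)I\|\le C(\sqrt q\|M\|_F+q\|M\|)$. This is the Hanson–Wright inequality with a net of the sphere [16].
- **(F3)** If $\|M\|\le1$, then $\mathbb E\|M(GG^T/q-I)M^T\|\le C(\|M\|_F/\sqrt q+\|M\|_F^2/q)$ [11].
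- **(F4)** A linear sketch of $X\in\mathbb R^{a\times b}$ of size $O((a+b)k)$ yields a matrix $L$ with $\mathbb E\|X-L\|_F^2\le4\,\mathrm{tail}_k(X)$ [15].
- **(F5)** If $D,F$ are symmetric and $\lambda_{\min}(F)-\lambda_{\max}(D)\ge g>0$, then $\|X\|\le\|DX-XF\|/g$. We also use its consequence, the Davis–Kahan $\sin\Theta$ theorem [8].

## 3. STREAM EIGENVECTORS

Our starting point is the two-sided sketch $Y=SAT$ of Andoni and Nguyen [1]. The two-pass algorithm of [3] stores $Y$, computes its leading right singular vectors $V$, and forms $ATV$ in the second pass. We replace both $Y$ and $AT$ by noisy copies obtained in one pass.

The estimator in the next lemma is the usual one of matrix sensing. Subtracting a low rank approximation first is a familiar way to reduce variance; see [13].

**LEMMA 1 (NOISY COPY).** *A sketch of $X\in\mathbb R^{a\times b}$ of size $N+O((a+b)r)$ yields $\hat X=X+\beta G+\Xi$, where $G$ is standard Gaussian and independent of $\beta\ge0$, and*
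$$\mathbb E\beta^2\le4\,\mathrm{tail}_r(X)/N,\qquad \mathbb E\|\Xi\|_F^2\le12\,\mathrm{tail}_r(X)/N .$$

*Proof.* Obtain $L$ from (F4), and maintain $\langle G_i,X\rangle$ for $N$ independent standard Gaussian matrices. With $R=X-L$, return
$$\hat X=L+\frac1N\sum_i\langle G_i,R\rangle G_i .$$
Condition on $L$; the case $R=0$ is trivial. Put $R_0=R/\|R\|_F$ and write $G_i=g_iR_0+G_i^\perp$. The matrix $G^\perp=\sum_ig_iG_i^\perp/|g|$ is standard Gaussian on $R_0^\perp$ and independent of $g$. For a fresh $\zeta\sim N(0,1)$, set $G=G^\perp+\zeta R_0$ and $\beta=\|R\|_F|g|/N$. Then
$$\Xi=\big(\|R\|_F(|g|^2/N-1)-\beta\zeta\big)R_0 .$$
The two conditional second moments are $\|R\|_F^2/N$ and $3\|R\|_F^2/N$. ∎

Figure 1 shows the algorithm. Here $\Lambda$ is a large integer constant, and $\epsilon,\eta$ are at most a small constant $c_0$. The matrices $B$ and $Y$ are never stored. Every measurement of them is a linear measurement of $A$.

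```
Algorithm CoreSVD(r, ε) {
  q = Λr,  p = ⌈q/ε²⌉
  T (n × p) and S (p × m) have independent N(0,1/p) entries
  B = AT,  Y = SB
  Ŷ = noisy copy of Y with N = pq
  return V̂ = the top r right singular vectors of Ŷ
}
Algorithm LiftSVD(r, ε, η) {
  V̂ = CoreSVD(r, ε)
  B̂ = noisy copy of B with N' = ⌈mr/η⌉, using fresh randomness
  return the Gram–Schmidt orthonormalization of B̂V̂
}
```
**Figure 1:** CoreSVD has size $O(r^2/\epsilon^2)$. LiftSVD has size $O(mr/\eta+r^2/\epsilon^2)$.

For the analysis, scale $A$ so that $\mathrm{tail}_r(A)\le r$. Work in the singular bases of $Y$. Call the first $q$ coordinates the *head* (block 1) and the rest the *bulk* (block 2). Let
$$H=\begin{pmatrix}0&\hat Y\\ \hat Y^T&0\end{pmatrix},$$
and partition $H$ by grouping the two heads and the two bulks. Let $J$ map a bulk vector $(y',y)$ to $By$. Put $\mu_t=\frac12\beta^2\,\mathrm{tr}H_{22}^t$, where $\beta$ is the noise level of $\hat Y$.

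**LEMMA 2.** *There is a constant $C_0$ such that the following holds if $\rho=C_0/\sqrt\Lambda\le1/20$. With probability $0.98$, $\mathrm{tail}_r(B)\le Cr$ and*
$$BB^T\approx_{\rho\epsilon}AA^T,\qquad Y^TY\approx_{\rho\epsilon}B^TB,\tag{1}$$
$$\sigma_{q+1}(Y),\ \|\hat Y-Y\|,\ \beta\sqrt p\ \le\rho,\qquad\|\hat Y_{11}-Y_{11}\|\le\rho\epsilon,\tag{2}$$
$$\|H_{12}H_{22}^tH_{21}-\mu_tI\|,\ \ \|JH_{22}^tH_{21}\|\ \le\ \epsilon\rho^{t+1}\quad\text{for all }t\ge0.\tag{3}$$

*Proof.* Put $\delta=\Lambda^{-1/2}$, so that $r/q=\delta^2$ and $q/p\le\epsilon^2$. We convert expectations to bounds by Markov's inequality, with total failure probability $0.02$. No constant depends on $\Lambda$.

The matrix $M=(AA^T+I)^{-1/2}A$ has $\|M\|\le1$ and $\|M\|_F^2\le2r$. So (F3) gives the first part of (1). Since $\mathbb E\,\mathrm{tail}_r(B)\le\mathrm{tail}_r(A)$, we also get $\mathrm{tail}_r(B)\le Cr$. Repeating this for $B^T$ and $S^T$ gives the second part of (1) and $\mathrm{tail}_r(Y)\le Cr$. Hence $\sigma_{q+1}(Y)\le C\delta$. By (1), $\|J\|\le1$, and so $\|J\|_F^2\le r+\mathrm{tail}_r(B)\le Cr$.

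Now fix $S,T$. Lemma 1 gives $\beta,\|\Xi\|\le C\delta/\sqrt p$. Together with $\|G\|\le C\sqrt p$ and $\|G_{11}\|\le C\sqrt q$, this proves (2).

For (3), first replace $\hat Y$ by $Y+\beta G$. Condition on $\beta$ and $G_{22}$ with $\beta\sqrt p,\|H_{22}\|\le C\delta$. Then $H_{21}$ maps $(x',x)$ to $\beta(G_{21}x,G_{12}^Tx')$, where $G_{21},G_{12}$ remain independent Gaussians.

For even $t$, $H_{22}^t$ has two diagonal blocks of equal trace. For odd $t$, it has only off-diagonal blocks. In both cases $H_{12}H_{22}^tH_{21}$ has mean $\mu_tI$. Apply (F2) to each block with the Gaussian matrix $[G_{12}^T,G_{21}]$, and apply (F1) to the expression containing $J$. The two norms in (3) have expectations at most
$$C\beta^2\sqrt{pq}\,(C\delta)^t\quad\text{and}\quad C\beta\sqrt q\,(C\delta)^t .$$
Both are at most $\epsilon(C\delta)^{t+1}$. Allotting failure probability $c2^{-t}$ to exponent $t$ only changes $C$.

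Finally, restore $\Xi$. Each factor $H_{12},H_{22},H_{21}$ has norm at most $C\delta$ and changes by at most $C\delta\epsilon$. Replacing one factor at a time, both products and $\mu_t$ change by at most $(t+2)\epsilon(C\delta)^{t+1}$. A large enough $C_0$ gives (3). ∎

Let $\mathcal V_i$ be the span of the first $i$ columns of $\hat V$. Let $Y'$ be $Y$ with its block $Y_{11}$ replaced by $\hat Y_{11}$. From (1) and (2),
$$Y'^TY'\approx_\epsilon B^TB.\tag{4}$$
Informally, the next lemma says that the head of a vector in $\mathcal V_i$ is accurate, and that $B$ nearly annihilates its bulk. The Schur complement argument is customary for spiked random matrices; compare [2].

**LEMMA 3.** *Assume (1)–(3) with $\rho=1/20$. Let $i\le r$ with $\sigma_i\ge1$, and split $v\in\mathcal V_i$ as $v=x+y$ into head and bulk. Then:*

*(a) $|x|\ge|v|/2$ and $|By|\le\epsilon|v|$.*

*(b) $|Y'x|^2\ge(\sigma_i(Y')^2-\epsilon)|x|^2$.*

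*(c) If $\sigma_{i+1}^2\le(1-\gamma)\sigma_i^2$ and $\epsilon\le c\gamma$, then $x$ is within distance $C\epsilon|v|/\gamma$ of the top-$i$ right singular subspace of $Y$.*

*Proof.* Let $z_j=\sigma_j(\hat Y)$ and $Z=\mathrm{diag}(z_1,\dots,z_i)$. By (1) and (2), $\sigma_i(Y)\ge0.9$, $z_i\ge1/2$ and $\|H_{22}\|\le1/10$. Stack the top $i$ left and right singular vectors of $\hat Y$ into a matrix $W$. Then $HW=WZ$ and $\|W\|=\sqrt2$.

(a) The bulk columns of $\hat Y$ form a matrix of norm at most $1/10$. Also $v=\hat Y^Tw$ for some $w$ with $|w|\le2|v|$. Thus $|y|\le|v|/5$. The bulk rows of $HW=WZ$ give
$$W_2=\sum_{t\ge0}H_{22}^tH_{21}W_1Z^{-t-1}.\tag{5}$$
By (3), $\|JW_2\|\le\sqrt2\,\epsilon\sum_t10^{-t-1}\le\epsilon$.

(b) For $z\ge1/2$ put $K(z)=H_{12}(z-H_{22})^{-1}H_{21}$ and $h(z)=\sum_t\mu_tz^{-t-1}$. By (3),
$$\|K(z)-h(z)I\|\le\epsilon/(4z).$$
The matrix $H-z$ is congruent to the direct sum of $H_{11}+K(z)-z$ and the negative definite matrix $H_{22}-z$. Counting positive and nonnegative eigenvalues shows that $\lambda_j(H_{11}+K(z_j))=z_j$ for $j\le i$. Moreover $\lambda_j(H_{11})=\sigma_j(\hat Y_{11})=\sigma_j(Y')$, because this value exceeds $\sigma_{q+1}(Y)$. Weyl's inequality gives
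$$|z_j-h(z_j)-\sigma_j(Y')|\le\epsilon/(4z_j).\tag{6}$$

The vector $v$ is the second half of some $w$ in the range of $W$, and $w^T(H-z_i)w\ge0$. The Schur complement is therefore nonnegative on the head $(x',x)$ of $w$. With (6), this yields
$$2x'^T\hat Y_{11}x\ge\kappa(|x'|^2+|x|^2),\qquad\kappa=\sigma_i(Y')-\frac{\epsilon}{2z_i}>0 .$$
If $x\ne0$ then $x'\neq0$, and the right side is at least $2\kappa|x'||x|$. So $|Y'x|\ge\kappa|x|$. Square this and use $\sigma_i(\hat Y_{11})\le z_i$.

(c) Let $D$ be $H_{11}$ with $Y_{11}$ in place of $\hat Y_{11}$, and let $F=Z-h(Z)$. Substituting (5) into the head rows of $HW=WZ$ and using (2) and (3) gives
$$\|DW_1-W_1F\|\le2\epsilon .$$
By (6), $\lambda_{\min}(F)\ge\sigma_i(Y)-\epsilon$. By (1), $\sigma_i(Y)-\sigma_{i+1}(Y)\ge\gamma/5$. Apply (F5) on the orthogonal complement of the top-$i$ eigenspace of $D$. The component of $W_1$ there has norm at most $C\epsilon/\gamma$. The second halves of the top $i$ eigenvectors of $D$ span the subspace in the statement. ∎

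**THEOREM 1.** *Let $1\le r\le m$ and $\epsilon,\gamma,\eta\in(0,1)$. There are linear sketches that return orthonormal $\hat u_1,\dots,\hat u_r$ with the following guarantees, simultaneously for all $r$-heavy $i$.*

*(a) With size $O(mr/\epsilon+r^2/\epsilon^2)$: every unit $u\in\mathrm{span}(\hat u_1,\dots,\hat u_i)$ has $|u^TA|^2\ge(1-\epsilon)\sigma_i^2$.*

*(b) With size $O(mr/\eta+r^2/(\gamma^2\eta))$: if $\sigma_{i+1}^2\le(1-\gamma)\sigma_i^2$, the largest principal angle between this span and the span of the top $i$ eigenvectors has squared sine at most $\eta$.*

*Proof.* Run LiftSVD. It suffices to obtain errors $C\epsilon$ and $C\eta$ for small $\epsilon,\eta$. Scale $A$ so that its smallest heavy singular value is $1$; then $\mathrm{tail}_r(A)\le r$.

Given $B$, the noise in $\hat B$ is independent of $\hat V$. By Lemma 1 and (F1), $\|(\hat B-B)\hat V\|\le C\sqrt\eta$ with probability $0.98$. For $v\in\mathcal V_i$ with head $x$, Lemma 3 together with (1) and (4) gives
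$$u:=\hat Bv=Bx+e,\qquad|e|\le C(\epsilon+\sqrt\eta)|x|,\qquad|Bx|^2\ge(1-C\epsilon)\sigma_i^2|x|^2.\tag{7}$$
In particular $\hat B$ is injective on $\mathcal V_i$, and the image is $\mathrm{span}(\hat u_1,\dots,\hat u_i)$.

*The Gap-Free case.* Take $\eta=\epsilon$ and $|x|=1$. The vector $Bx$ lies within distance $|e|$ of the line through $u$. Therefore
$$\frac{|B^Tu|^2}{|u|^2}\ge\frac{\langle Bx,u\rangle^2}{|u|^2}\ge|Bx|^2-|e|^2\ge(1-C\epsilon)\sigma_i^2 .$$
By (1), the same bound holds for $A$. The error $e$ enters only through its square, which is why the first term of the size is $mr/\epsilon$.

*The Separated case.* Take $\epsilon=c\gamma\sqrt\eta$. Suppose that $\tilde\Sigma\approx_\epsilon\Sigma$, $\lambda:=\lambda_i(\Sigma)\ge1/2$ and $\lambda_{i+1}(\Sigma)\le(1-\gamma/2)\lambda$. Then $(\tilde\Sigma+\lambda)^{-1}$ and $(\Sigma+\lambda)^{-1}$ differ by at most $C\epsilon/\lambda$. The latter has a gap of at least $\gamma/(8\lambda)$ after its $i$ smallest eigenvalues. By Davis–Kahan, the top-$i$ eigenspaces of $\tilde\Sigma$ and $\Sigma$ are within angle $C\epsilon/\gamma$. This applies to both relations in (1).

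By Lemma 3(c), $x$ is thus within angle $C\epsilon/\gamma$ of the top-$i$ right singular subspace of $B$. The angle between $Bx$ and the top-$i$ left singular subspace of $B$ is no larger. That subspace is within $C\epsilon/\gamma$ of the one for $A$. Adding $e$ costs a further $C(\epsilon+\sqrt\eta)$, by (7). The total is at most $C\sqrt\eta$. ∎

### 3.1 Discussion

A streaming algorithm cannot store the Gaussian matrices. Under the total energy condition, hash functions can replace them at polylogarithmic cost.

**PROPOSITION 1.** *Restrict Theorem 1 to indices with $\sigma_i^2\ge\|A\|_F^2/r>0$. Suppose the increments are integers of total absolute value at most $M$. Then the memory kept during the stream, including random seeds, can be made at most the stated size times $\mathrm{polylog}(mnM/(\epsilon\gamma\eta))$ bits.*

*Proof.* Scale so that $\|A\|_F^2=r$, and use $L=0$ in Lemma 1. Lemmas 1 and 2 remain valid with $\|\cdot\|_F^2$ in place of $\mathrm{tail}_r$. Let $\ell=\lceil C\log(mn/(\epsilon\eta))\rceil$, for the parameters of Figure 1. Multiply $\Lambda$ and $N'$ by a large fixed power of $\ell$.

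There are four families of Gaussians: $T$, $S$, the $G_i$ for $Y$, and the $G_i$ for $B$. Keep the families independent of each other, but make the entries within each only $O(\ell^2)$-wise independent.

The Carbery–Wright inequality [4] implies that a nonnegative polynomial $f$ of degree $d$ in independent Gaussians with $\Pr[f\le x]\ge1/2$ has $\mathbb Ef\le(Cd)^dx$. Let $Q$ be a matrix with at most $2^\ell$ rows whose entries are polynomials of degree $a$. Suppose $\|Q\|\le\theta$ with probability $1/2$ under full independence. Apply the inequality to $f=\mathrm{tr}(QQ^T)^\ell$, whose mean is unchanged under $2a\ell$-wise independence. Under that weaker independence, Markov's inequality gives
$$\Pr\big[\|Q\|>2(Ca\ell)^a\theta\big]\le2^{-\ell}.\tag{8}$$

Expose the four families in order. The bounds $\|B\|_F^2,\|Y\|_F^2\le Cr$ use only expectations, and (1) concerns quadratic polynomials. Given $S,T$, the proof of (2) and (3) used only those two bounds and $\|J\|\le1$. Both $\hat Y$ and $\beta^2$ are quadratic in the third family, so the conditions in (3) have degree at most $2t+4$. For $t\le\ell$, (8) loses a factor $\ell^{O(t+1)}$, which the larger $\Lambda$ absorbs. So (1), (2), and (3) for $t\le\ell$, hold with $\rho=1/100$.

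Generate each Gaussian as the normal quantile of $(h+U)/2^b$. Here $h$ is a $b$-bit hash value, and $U$ is an independent uniform variable on $[0,1]$ used only in the analysis. The algorithm uses $U=1/2$ and rounds to $b$ bits. Take $b$ to be a large multiple of $\ell$. With probability $0.99$, all $2^{O(\ell)}$ coefficients are accurate to $2^{-b/3}$, and so $\hat Y,\hat B$ are accurate to $2^{-b/4}$. The conditions above then hold for the computed $\hat Y$ with $\rho=1/80$.

For $t>\ell$, (2) bounds both norms in (3) by $2\cdot40^{-t-1}\le\epsilon20^{-t-1}$. So Lemma 3 applies. Finally, $(\hat B-B)\hat V$ is quadratic in the fourth family, and the larger $N'$ absorbs the loss in (8). Each counter takes $O(\ell+\log M)$ bits, and the seeds take $O(\ell^3)$. ∎

## 4. THE MULTISVD ALGORITHM

We now drop the heaviness assumption. The goal is a rank-$k$ orthogonal projector $\hat P$ with
$$\|(I-\hat P)A\|_F^2\le(1+\epsilon)\,\mathrm{tail}_k(A).\tag{9}$$
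If $\sigma_k^2$ is about $\mathrm{tail}_k(A)/r$, relative accuracy $\epsilon r/k$ suffices. CoreSVD then costs $O(k^2/\epsilon^2)$ regardless of $r$. We run it for every dyadic $r$, and all runs share one sketch of size $O(mk/\epsilon)$.

For a rank-$\ell$ projector $P$, put $\mathrm{loss}_\Sigma(P)=\sum_{i\le\ell}\lambda_i(\Sigma)-\mathrm{tr}(\Sigma P)$. The next lemma is a variant of projection-cost preservation [6].

**LEMMA 4.** *If $\tilde\Sigma\approx_\epsilon\Sigma$ and $\epsilon\le1/2$, then*
$$\mathrm{loss}_\Sigma(P)\le2\,\mathrm{loss}_{\tilde\Sigma}(P)+4\epsilon\Big(\ell+\sum_{\ell<i\le2\ell}\lambda_i(\Sigma)\Big).$$

*Proof.* Let $P^*$ be optimal for $\Sigma$, and let $R$ project onto the sum of the ranges of $P$ and $P^*$. Both $R-P$ and $R-P^*$ are projectors, so
$$\begin{aligned}\mathrm{loss}_\Sigma(P)-\mathrm{loss}_{\tilde\Sigma}(P)&\le\mathrm{tr}\big[(\Sigma-\tilde\Sigma)\big((R-P)-(R-P^*)\big)\big]\\&\le\epsilon\,\mathrm{loss}_\Sigma(P)+2\epsilon\,\mathrm{tr}\big[(\Sigma+I)(R-P^*)\big].\end{aligned}$$
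The projector $R-P^*$ has rank at most $\ell$ and is orthogonal to $P^*$. This bounds the last trace as required. ∎

**LEMMA 5.** *Assume (1)–(3) with $\rho=1/20$. Let $\ell\le r$ with $\sigma_\ell\ge1$, and let $\hat V_\ell$ be the first $\ell$ columns of $\hat V$. If the range of a projector $\hat P$ of rank at least $\ell$ contains the columns of $\tilde U\in\mathbb R^{m\times\ell}$, then*
$$\|(I-\hat P)A\|_F^2\le\mathrm{tail}_\ell(A)+C\epsilon\omega+C\|\tilde U-B\hat V_\ell\|_F^2,\qquad\omega=\ell+\sum_{\ell<i\le2\ell}\sigma_i^2 .$$

*Proof.* We may shrink $\hat P$ to rank $\ell$. By Lemma 3(a), there are orthonormal $x_1,\dots,x_\ell$ such that each $x_i$ is the head of a vector in $\mathcal V_i$. The matrix $X=[x_1,\dots,x_\ell]$ is the head of $\hat V_\ell M$ for some $M$ with $\|M\|\le2$.

Lemma 3(b) gives $\mathrm{loss}_{Y'^TY'}(XX^T)\le\epsilon\ell$. By (1), (4) and Lemma 4,
$$\|B(I-XX^T)\|_F^2\le\mathrm{tail}_\ell(B)+C\epsilon\omega .$$
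Put $E=\tilde UM-BX$. By Lemma 3(a), $\|E\|_F\le2\|\tilde U-B\hat V_\ell\|_F+2\epsilon\sqrt\ell$. The matrices $B(I-XX^T)$ and $EX^T$ have orthogonal row spaces, so
$$\|(I-\hat P)B\|_F^2\le\|B-\tilde UMX^T\|_F^2=\|B(I-XX^T)\|_F^2+\|E\|_F^2 .$$
This bounds $\mathrm{loss}_{BB^T}(\hat P)$. Apply Lemma 4 once more to pass to $AA^T$. ∎

```
Algorithm MultiSVD(k, ε) {
  s = ⌈k/ε⌉,  j* = ⌈log₂ min(m/k, 1/ε)⌉
  Γ is standard Gaussian with n rows; Γ_a is its first a columns
  maintain AΓ_s
  for j = 0, ..., j* {
    r_j = 2^j k,  ε_j = c₀ 2^(j-1) ε
    run CoreSVD(r_j, ε_j), with its own p, using T = Γ_p O/√p,
      where O is a fresh Haar orthogonal p × p matrix
    maintain the rank-k sketch (F4) of B = AT, which yields L
  }
  maintain all of Y* = S*AT*, for fresh normalized Gaussian
    S*, T* with C·r_{j*} rows and columns respectively

  /* at the end of the stream */
  if tail_k(Y*) = 0, return a k-space containing the columns of AΓ_s
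  select the least j < j* with r_j σ_k(Y*)² ≥ 6 tail_k(Y*), else j = j*
  in run j:  O' = first s rows of O,  Π = (p/s) O'ᵀO'
             Ũ = L V̂_k + (B − L) Π V̂_k      /* BΠ = (√p/s) AΓ_s O' */
  return a k-space containing the columns of Ũ
}
```
**Figure 2:** Algorithm MultiSVD.

**THEOREM 2.** *For every $k<m$ and $\epsilon\in(0,1)$, guarantee (9) is achieved for all $A$ by a linear sketch of size*
$$O\Big(\frac{mk}{\epsilon}+\frac{k^2}{\epsilon^2}\log\big(2\min\{m/k,1/\epsilon\}\big)\Big).$$

*Proof.* Each run in Figure 2 has size $O(k^2/\epsilon^2+mk)$, and satisfies $\epsilon_j\le c_0$ and $p\ge s$. There are $j^*+1=O(1/\epsilon)$ runs, and $Y^*$ has $O(k^2/\epsilon^2)$ entries. This gives the size.

Let $\tau=\mathrm{tail}_k(A)$ and $\tau_j=\tau/r_j$. If $\tau=0$, then $A\Gamma_s$ has the same column space as $A$ almost surely. So assume $\tau>0$. It suffices to prove (9) with $C\epsilon$ in place of $\epsilon$.

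*Selecting the run.* With probability $0.98$,
$$\frac12\le\frac{\sigma_k(Y^*)^2+\tau_{j^*}}{\sigma_k^2+\tau_{j^*}}\le2,\qquad\frac12\le\frac{\mathrm{tail}_k(Y^*)}{\tau}\le2 .$$
The first bound is the proof of (1), with scaling $\tau_{j^*}=1$ and a small constant accuracy $\delta$. For the second, scale so that $\tau=k$, let $B^*=AT^*$, and let $P^*$ be optimal for $A$. Chebyshev's inequality gives $\|(I-P^*)B^*\|_F^2=(1\pm\delta)\tau$. Lemma 4, with $\Sigma=B^*B^{*T}$ and $\tilde\Sigma=AA^T$, shows that this exceeds $\mathrm{tail}_k(B^*)$ by at most $C\delta\tau$. Repeat the argument for $S^*$.

The selection rule now implies
$$\sigma_k^2\ge\tau_j\ \text{ if }j<j^*,\qquad\sigma_k^2\le49\tau_j\ \text{ if }j>0.\tag{10}$$
The selected $j$ is independent of the runs, so only run $j$ needs to succeed. Scale so that $\tau_j=1$, that is, $\tau=r_j$. Then Lemma 2 applies to this run.

*The error in $\tilde U$.* By rotation invariance, $T$ is Gaussian and independent of $O$. Hence $\Pi$ is independent of $B$, $L$ and $\hat V$.

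For a unit vector $v$, write $\Pi v=\alpha v+w$ with $w\perp v$. The variable $s\alpha/p$ is $\mathrm{Beta}(s/2,(p-s)/2)$, so $\mathbb E\alpha=1$ and $\mathrm{Var}\,\alpha\le2/s$. Given $\alpha$, the vector $w$ is rotation invariant in $v^\perp$. Also $\mathbb E|w|^2\le p/s-1$. So $(\Pi-I)v$ has second moment matrix at most $(2/s)I$. Therefore
$$\mathbb E\|\tilde U-B\hat V_k\|_F^2=\mathbb E\|(B-L)(\Pi-I)\hat V_k\|_F^2\le\frac{2k}s\cdot4\tau\le8\epsilon\tau .$$
With probability $0.98$, this error is at most $C\epsilon\tau$.

*The residual.* Let $\ell$ be the number of $i\le k$ with $\sigma_i\ge1$. Apply Lemma 5 with accuracy $\epsilon_j$ to the first $\ell$ columns of $\tilde U$. Its conclusion is trivial if $\ell=0$.

If $\ell<k$, then $j=j^*$ by (10), and $r_j=\tau\le m\sigma_k^2<m$. This forces $2^j\ge1/\epsilon$. So in every case $\mathrm{tail}_\ell(A)\le\tau+(k-\ell)\le(1+\epsilon)\tau$.

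If $j=0$, then $\ell=k=\tau$ and $\omega\le2k$. If $j>0$, then $\omega\le50k$ by (10). Either way, $\epsilon_j\omega\le C\epsilon r_j=C\epsilon\tau$. ∎

## 5. LOWER BOUNDS

In this section we show that every term in Theorems 1 and 2 is needed.

### 5.1 A Single Late Tuple

The first bound already applies to the principal eigenvector of streams that are synchronous except for their last tuple. That tuple selects which part of the past the eigenvector reveals, as in the reductions of [5, 14, 17].

**THEOREM 3.** *Let $C\le r\le m$, $\gamma\le1/10$ and $\epsilon,\eta\le c$. Consider inputs with $\|A\|_F^2\le r\sigma_1^2$, and the index $i=1$.*

*(a) If $n\ge Cr/\epsilon^2$, the guarantee of Theorem 1(a) requires size $\Omega(mr/\epsilon+r^2/\epsilon^2)$.*

*(b) If $n\ge r/(\gamma^2\eta)$, the guarantee of Theorem 1(b) requires size $\Omega(mr/\eta+r^2/(\gamma^2\eta))$.*

*Here size means either the number of real linear measurements, or the number of bits of an arbitrary one-pass algorithm.*

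*Proof.* We begin with (b). Let $\alpha$ be a large constant multiple of $\sqrt\eta$; it is small because $\eta\le c$. Put $a=g\alpha/\sqrt d$, with either of the settings
$$d=r-1,\quad g=2\gamma,\quad\nu=\lfloor(1-g)/a^2\rfloor;\qquad\qquad d=m-1,\quad g=1,\quad\nu=\lfloor c_1r/\alpha^2\rfloor,$$
where $c_1$ is a small constant. It suffices to prove the bound $\Omega(d\nu)$ in each setting.

Let $X\in\mathbb R^{d\times\nu}$ have columns $x_j$. Its entries are independent signs for the bit bound, and standard Gaussians for the sketch bound. Padding with zeros, let
$$A=\begin{pmatrix}e_j^T\\ aX\end{pmatrix},\qquad AA^T=\begin{pmatrix}1&b^T\\ b&M\end{pmatrix},\qquad b=ax_j,\quad M=a^2XX^T .$$
The single nonzero entry of the first row arrives last. By adjusting $\alpha$ within a factor $2$, we can make $A/a$ integral in the sign case.

Fix $j$. With probability $0.99$ we have $\|XX^T-\nu I\|\le C(\sqrt{d\nu}+d)$ [16], $\|X\|_F^2\le2d\nu$, and $|x_j|=(1\pm0.01)\sqrt d$. In both settings this gives
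$$\|M-(1-g)I\|\le g/100 .$$
Hence $\sigma_1^2\ge1$ and $\sigma_2^2\le\|M\|\le1-\gamma$. The rank is at most $r$ in the first setting, and $\|A\|_F^2\le r$ in the second. So the input is admissible.

The principal eigenvector is proportional to $(1,y)$, where $y=(\sigma_1^2-M)^{-1}b$. Moreover $\sigma_1^2-1=b^Ty\le2g\alpha^2\le g/100$. Thus $\|\sigma_1^2I-M-gI\|\le g/50$, and
$$|y-\alpha x_j/\sqrt d|\le0.03\alpha .$$
A correct output determines $y$ within $C\sqrt\eta\le\alpha/100$. So for each $j$, the summary of $X$ yields an estimate with $|\hat x_j-x_j|\le\sqrt d/20$, with probability at least $0.89$.

In the sign case, rounding such an estimate leaves at most $d/400$ errors. By Fano's inequality, $x_j$ has entropy at most $d/2$ given the memory and the random string. Summing over $j$, the memory has at least $d\nu/2$ bits.

In the Gaussian case, replace $\hat x_j$ by $0$ if its norm exceeds $1.1\sqrt d$. Then $\mathbb E|\hat x_j-x_j|^2\le0.6d$ for large $d$. Given $N$ linear measurements, the conditional covariance of $X$ is a projector of rank at least $d\nu-N$. Hence $d\nu-N\le0.6d\nu$.

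For (a), note that under gap $\gamma$ the variance guarantee implies squared sine at most $\epsilon/\gamma$. Apply (b) with $(\gamma,\eta)=(1/10,10\epsilon)$, and with $(\gamma,\eta)=(\epsilon/\eta_0,\eta_0)$ for a small constant $\eta_0$. ∎

For $r=m$, synchronous streams need only the $m^2$ entries of $AA^T$, whatever the accuracy. One late tuple raises the cost to $\Omega(m^2/\epsilon^2)$ bits.

### 5.2 The Number of Scales

MultiSVD pays separately for each dyadic value of $r$. We show that every linear sketch must do so.

**THEOREM 4.** *If $m\ge Ck$, $\epsilon\le c$ and $n\ge Cm/\epsilon^2$, every linear sketch achieving (9) has size*
$$N=\Omega\Big(\frac{mk}{\epsilon}+\frac{k^2}{\epsilon^2}\log\min\{m/k,1/\epsilon\}\Big).$$

We may take the $\Phi_a$ orthonormal. Let $A$ have independent $N(0,\Sigma)$ columns. The sketch is then distributed as $N(0,\mathcal K(\Sigma))$, where $\mathcal K(\Sigma)_{ab}=\mathrm{tr}(\Phi_a^T\Sigma\Phi_b)$. The map $\mathcal K$ is linear and order preserving, and $\mathcal K(I)=I$. Put $\theta=16\epsilon m/k$. All expectations below include the choice of $\Phi$.

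**LEMMA 6.** *Let $\Sigma$ be random with $\mathrm{tr}\,\Sigma\le2m$ and $\lambda_k(\Sigma)-\lambda_{k+1}(\Sigma)\ge\theta$. Suppose that, given a subspace $\mathcal S$ of dimension $d\ge Ck$, the top-$k$ eigenspace of $\Sigma$ is uniform in $\mathcal S$. Then for any $K_0$ depending only on $\mathcal S$ and $\Phi$,*
$$\mathbb E\,\mathrm{KL}\big(N(0,\mathcal K(\Sigma))\,\|\,N(0,K_0)\big)\ge ckd .$$

*Proof.* Let $P$ project onto the top-$k$ eigenspace. By (F3), $(1-\epsilon)\Sigma\preceq AA^T/n\preceq(1+\epsilon)\Sigma$ with probability $0.99$. In that case (9) gives
$$\theta(k-\mathrm{tr}\hat PP)\le\mathrm{loss}_\Sigma(\hat P)\le4\epsilon\,\mathrm{tr}\,\Sigma\le8\epsilon m .$$
So $\mathrm{tr}\hat PP\ge k/2$ with probability at least $0.89$.

If the decoder is instead given a sample of $N(0,K_0)$, then $\hat P$ is independent of $P$ given $\mathcal S$. Write $P=OP_0O^T$ for a Haar rotation $O$ of $\mathcal S$. The function $\|\hat POP_0\|_F=(\mathrm{tr}\hat PP)^{1/2}$ is $1$-Lipschitz in $O$ and has mean at most $k/\sqrt d\le\sqrt k/4$. On $SO(d)$, such a function exceeds its mean by $x$ with probability at most $2e^{-cdx^2}$ [16]. So the same event now has probability at most $2e^{-ckd}$. The data processing inequality finishes the proof. ∎

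*Proof of Theorem 4.* For the first term take $\Sigma=I+\theta P$, with $P$ a uniform rank-$k$ projector in $\mathbb R^m$. Let $K_0=\mathbb E\,\mathcal K(\Sigma)=(1+16\epsilon)I$. Since $\mathcal K(\Sigma)\succeq I$, the expected divergence is
$$\tfrac12\big(N\log(1+16\epsilon)-\mathbb E\log\det\mathcal K(\Sigma)\big)\le8\epsilon N .$$
Lemma 6 gives $N\ge cmk/\epsilon$.

For the second term, let $o_1,\dots,o_m$ be a Haar orthonormal basis. Define
$$\Sigma_d=I+\frac md\sum_{i\le d}o_io_i^T,\qquad K_d=\mathcal K(\Sigma_d),\qquad\psi(d)=\mathbb E\log\det K_d .$$
We have $K_d\succeq I$ and $\mathbb EK_d=2I$. By concavity,
$$0\le\psi(d)\le N\log2.\tag{11}$$
We show that each doubling of $d$ increases $\psi$ by $ck^2/\epsilon^2$.

Let $d$ be a power of two with $Ck\le d\le\min\{m,k/(32\epsilon)\}$. For $a\in\mathbb R^d$ put
$$M(a)=K_d^{-1/2}\,\mathcal K\Big(\sum_{i\le d}a_io_io_i^T\Big)K_d^{-1/2}.$$
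Permuting $o_1,\dots,o_d$ leaves $K_d$ unchanged. So the quadratic form $\mathbb E\|M(a)\|_F^2$ is permutation invariant. On the hyperplane $\sum a_i=0$ it therefore equals $\kappa_d|a|^2$ for some number $\kappa_d$.

First let $a$ have $k$ entries $\theta$, then $k$ entries $-\theta$, and zeros elsewhere. Take $\Sigma=\Sigma_d+\sum a_io_io_i^T$. Since $\theta\le m/(2d)$, we have $\|M(a)\|\le1/2$. Using $x-\log(1+x)\le x^2$ for $|x|\le1/2$, the divergence from $N(0,K_d)$ is at most $\frac12\|M(a)\|_F^2$. Lemma 6 with $\mathcal S=\mathrm{span}(o_1,\dots,o_d)$ gives $k\theta^2\kappa_d\ge ckd$, that is,
$$\kappa_d\ge cd/\theta^2 .$$

Next let $a$ have $d/2$ entries $m/d$ followed by $d/2$ entries $-m/d$. Both matrices $\Sigma_d\pm\sum a_io_io_i^T$ are distributed as $\Sigma_{d/2}$. Hence
$$2\psi(d)-2\psi(d/2)=-\mathbb E\log\det\big(I-M(a)^2\big)\ge\mathbb E\|M(a)\|_F^2=\kappa_d\frac{m^2}d\ge\frac{cm^2}{\theta^2}\ge\frac{c'k^2}{\epsilon^2}.$$
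There are $\Omega(\log\min\{m/k,1/\epsilon\})$ consecutive admissible powers of two. Sum over them and compare with (11). ∎

## 6. CONCLUSIONS

We determined, up to constant factors, the sketch size needed to recover the strongest linear correlations of sufficiently long asynchronous streams, under three standard measures of quality. For the principal eigenvector, the bounds also give the space complexity of arbitrary algorithms up to polylogarithmic factors. Theorems 2 and 4 count linear measurements rather than bits. We have not optimized the time per tuple or the workspace of the final decoding, and we have not treated sliding windows.
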